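# Critic-Free Policy Iteration for Continuous-Time Linear Quadratic Regulation: Exact Data Condition and Nearly Tight Arithmetic Cost per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu, Zhu, and Su showed that Kleinman's update for an unknown linear plant with $n$ states and $m$ inputs can be recovered from noise-free data by a regression in the gain alone. Their method needs a projected rank condition and on the order of $(mn)^3$ operations per iteration. We determine how much data and arithmetic this update requires, given a stabilizing gain and $m\le n$. For $n\ge2$ and a nonzero input matrix, a trajectory determines the update if and only if its $n+m$ signals are linearly independent. This is weaker than the projected condition. After an $O(n^3)$ set-up that identifies the plant and changes basis, each update is then computed without the value matrix in $\tilde O(nm^{\theta-1})$ exact real operations, with probability one. Here $\theta$ is any number above the matrix multiplication exponent $\omega$. Conversely, for $n\ge3$ and almost every plant, an update needs at least $nm^{\omega-1}/250$ operations, whatever is precomputed. The same lower bound holds for every analytic iteration that takes the state weight as an input and yields the optimal gain at a nondegenerate fixed point. Within this class, critic-free policy iteration has essentially the least possible cost per iteration.

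## I. Introduction

The continuous-time linear quadratic regulator (LQR) is commonly computed by Kleinman's policy iteration (PI) [1]. Each step finds the value matrix of the current gain, called the critic, and derives from it a better gain, called the actor. For unknown plants, Jiang and Jiang [2] obtained both from one regression on integrated trajectory data. Lopez and Müller [3] and Gießler *et al.* [4] require only an input-state data matrix of rank $n+m$. Their schemes solve a linear matrix equation for the critic at every step, which takes $O(n^3)$ operations with standard solvers.

A gain has only $mn$ entries, so it is natural to try to avoid the critic. Possieri and Sassano [5] gave a model-based Riccati equation in the gain alone whose Newton iterates are Kleinman's. Wu, Zhu, and Su [6] found a data-driven counterpart and later extended it to zero-sum games [7]. The main theorem of [6] states that, under a projected rank condition, a regression in $mn$ unknowns has the Kleinman update as its unique solution. A dense solve of that regression takes on the order of $(mn)^3$ operations, which is no less than a Lyapunov equation.

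This leaves a question: *what are the least data and the least work with which the update can be obtained?* We answer it for noise-free data and exact real arithmetic, assuming a known stabilizing gain and $m\le n$.

- We obtain the exact critic-free update whenever the state and input signals are linearly independent. After an $O(n^3)$ set-up, each update takes $\tilde O(nm^{\theta-1})$ operations in a basis computed from the data, with probability one (Theorems 1 and 2). For fixed $m$ this is nearly linear in $n$, far below the size of the critic. Controllability is not needed.

- For $n\ge2$ and $B\ne0$, we prove that no method can obtain the update under a weaker data condition (Theorem 3). The condition of [6] implies ours, but it can fail for every choice of sampling intervals on a trajectory that satisfies ours.

- For $n\ge3$ and almost every plant, we prove a nearly matching lower bound of order $nm^{\omega-1}$ (Theorem 4). It covers Kleinman's update and every iteration in the sense of Definition 3, including linearly convergent ones. In the original coordinates, the cost of the update is at least a constant times the border rank of an $m\times n$ by $n\times n$ matrix product.

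Several ingredients are classical. The polynomial equation used below is the type solved in Newton's method for spectral factorization by Vostrý [8] and by Ježek and Kučera [9]. Its solver, Lemma 2, is an auxiliary tool assembled from [10]–[14]. The closest precedent for Theorem 3 is the result of van Waarde *et al.* [15] that, in discrete time, data determining the optimal gain must identify the plant, apart from a degenerate case. The lower bounds use Strassen's passage to second-order terms [16], differentiation of programs as in [17], and Schönhage's asymptotic sum inequality [18]. The new step there is to find many independent matrix products inside the second derivatives of the Kleinman and Riccati maps.

**Notation:** The exponent of matrix multiplication is $\omega\in[2,3)$, and $\theta\in(\omega,3]$ is fixed. Classical multiplication corresponds to $\theta=3$. The symbol $\tilde O$ hides powers of $\log n$. We use without comment the standard quasi-linear algorithms for polynomial products, division, and extended gcd [19]. Set $\mathcal L_A(P)=A^TP+PA$, and let $\operatorname{col}$ denote vertical stacking. For a polynomial matrix $M$, put $M^\sim(s)=M(-s)^T$. For a tuple $\delta$ with sum $|\delta|$, we write $\operatorname{cdeg}M<\delta$ if column $j$ has degree less than $\delta_j$ for every $j$. A square polynomial matrix is *monic with degrees* $\delta$ if it equals $\operatorname{diag}(s^{\delta_j})+M$ with $\operatorname{cdeg}M<\delta$. "Almost every" refers to Lebesgue measure.

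## II. Preliminaries and Problem Statement

The plant and the cost are

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad 1\le m\le n, \tag{1}$$

$$\int_0^\infty\left(x^TQx+u^TRu\right)dt. \tag{2}$$

The weights $Q\ge0$ and $R>0$ are given, while $A$ and $B$ are not. As in [6], we make the following assumption.

**Assumption 1.** A gain $F$ making $A-BF$ Hurwitz is known, and $(A,Q^{1/2})$ is detectable.

The optimal gain is $K^*=R^{-1}B^TP^*$, where $P^*$ is the stabilizing solution of

$$A^TP+PA-PBR^{-1}B^TP+Q=0. \tag{3}$$

For a stabilizing gain $K$, put $A_K=A-BK$ and $Q_K=Q+K^TRK$. The *Kleinman update* is

$$\mathcal T(K)=R^{-1}B^TP_K,\qquad \mathcal L_{A_K}(P_K)+Q_K=0. \tag{4}$$

The gains $K_0=F$, $K_{k+1}=\mathcal T(K_k)$ are stabilizing, satisfy $P^*\le P_{K_{k+1}}\le P_{K_k}$, and converge to $K^*$ [1].

The data are one trajectory of (1) on $[0,t_f]$ with piecewise continuous input. The method of [6] chooses instants $t_0<\dots<t_N$ and an orthonormal basis of the space of weights $w\in\mathbb R^N$ satisfying

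$$\sum_j w_j\left[x(t_j)x(t_j)^T-x(t_{j-1})x(t_{j-1})^T\right]=0.$$

Each basis vector contributes the row $\operatorname{vec}\big(\sum_jw_j\int_{t_{j-1}}^{t_j}(u+Fx)x^Tdt\big)^T$ to a matrix $\mathcal Z$. Theorem 2 of [6] assumes Assumption 1 and

$$\operatorname{rank}\mathcal Z=mn. \tag{5}$$

It concludes that, for every stabilizing $K$, the gain $\mathcal T(K)$ is the unique solution of a linear system built from $K$, $F$, $Q$, $R$, and the data. We replace (5) by the following condition.

**Assumption 2.** The $n+m$ components of $\operatorname{col}(x,u)$ are linearly independent in $L^2[0,t_f]$.

To test it, put $\sigma(t)=\int_0^t\operatorname{col}(x,u)\,d\tau$ and record

$$\Lambda=\int_0^{t_f}\sigma\sigma^Tdt,\qquad \Xi=\int_0^{t_f}\big(x(t)-x(0)\big)\sigma^Tdt. \tag{6}$$

Assumption 2 holds exactly when $\Lambda$ is nonsingular. All operation counts start from $\Lambda$, $\Xi$, and $x(0)$.

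## III. Data-Driven Critic-Free Policy Iteration

The construction has two parts. A basis computed once from the data turns the update into a polynomial equation with $O(mn)$ coefficients. That equation is then solved without forming the value matrix.

**Lemma 1.** Under Assumption 2, one can compute in $O(n^3)$ operations a nonsingular matrix $T$, positive integers $\nu=(\nu_1,\dots,\nu_\mu)$ with $|\nu|=n$ and $\mu\le m+1$, and matrices $\hat A,\hat B$ such that

$$TAT^{-1}=J+E\hat A,\qquad TB=E\hat B. \tag{7}$$

Here $J$ is block diagonal with upper shift blocks of sizes $\nu_i$, and column $i$ of $E$ is the last unit vector of block $i$. If $(A,B)$ is controllable, then $\mu=\operatorname{rank}B$. Otherwise $\mu=\operatorname{rank}B+1$.

*Proof.* Integrating (1) gives $[A\ \ B]=\Xi\Lambda^{-1}$. The state stays in the smallest $A$-invariant subspace containing $x(0)$ and $\operatorname{im}B$. By Assumption 2, this subspace is $\mathbb R^n$. Put $B'=B$ if $(A,B)$ is controllable, and $B'=[B\ \ x(0)]$ otherwise. Then $(A,B')$ is controllable, and (7) follows from its controller form [20], with $\mu=\operatorname{rank}B'$.

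To count operations, recall how that form is built. Scan the vectors $A^jb'_i$ in order of increasing $j$ and then $i$, ending a chain when it produces a dependent vector. Invert the matrix of retained vectors, and let $r_i$ be the row dual to the last vector of chain $i$. The rows of $T$ are $r_iA^j$, $0\le j<\nu_i$. This takes $O(n)$ matrix-vector products and $O(n^3)$ operations of elimination. ∎

Up to the end of Algorithm 1 we work in this basis. Thus $A,B,Q,K$ stand for $TAT^{-1}$, $TB$, $T^{-T}QT^{-1}$, and $KT^{-1}$. The update (4) commutes with this substitution.

**Definition 1.** Let $\Psi(s)$ be the $n\times\mu$ block diagonal matrix with blocks $\operatorname{col}(1,s,\dots,s^{\nu_i-1})$. Set

$$D_K=\operatorname{diag}(s^{\nu_i})-\hat A\Psi+\hat BK\Psi,\qquad \Theta_K=\Psi^\sim Q\Psi+(K\Psi)^\sim R\,(K\Psi). \tag{8}$$

The *policy equation* at $K$ is the following equation for a $\mu\times\mu$ polynomial matrix $X$:

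$$D_K^\sim X+X^\sim D_K=\Theta_K,\qquad \operatorname{cdeg}X<\nu. \tag{9}$$

The coefficients of $K\Psi$ are the entries of $K$, so passing between them is free. The matrix $D_K$ is monic with degrees $\nu$. Entry $(i,j)$ of $\Theta_K$ has degree less than $\nu_i+\nu_j$, so $\Theta_K$ has at most $2\mu n$ coefficients.

**Theorem 1.** Let Assumptions 1 and 2 hold. For every stabilizing $K$, equation (9) has exactly one solution $X$, and

$$\mathcal T(K)\Psi=R^{-1}\hat B^TX. \tag{10}$$

*Proof.* Since $(sI-J)\Psi=E\operatorname{diag}(s^{\nu_i})$, we have

$$(sI-A_K)\Psi=ED_K. \tag{11}$$

The Lyapunov equation in (4) can be written as $(-sI-A_K)^TP_K+P_K(sI-A_K)=Q_K$. Multiply it by $\Psi^\sim$ on the left and by $\Psi$ on the right. By (11), $X=E^TP_K\Psi$ solves (9). It satisfies (10) because $B=E\hat B$.

For uniqueness, write $D=D_K$ and $p=\det D$, a polynomial of degree $n$. If $D(\lambda)z=0$ with $z\ne0$, then (11) shows that $\Psi(\lambda)z\ne0$ is an eigenvector of $A_K$ for $\lambda$. Hence $p$ is Hurwitz and coprime to $p^\sim$.

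Let $X$ be any solution of (9). Multiplication by adjugates gives

$$p^\sim X\operatorname{adj}D\equiv\operatorname{adj}(D^\sim)\,\Theta_K\operatorname{adj}D\pmod p.$$

The matrix $XD^{-1}$ is strictly proper, so $X\operatorname{adj}D$ has degree less than $n$. Therefore

$$X=p^{-1}\Big[(p^\sim)^{-1}\operatorname{adj}(D^\sim)\,\Theta_K\operatorname{adj}D\ \bmod p\Big]D, \tag{12}$$

where $p^\sim$ is inverted modulo $p$. ∎

**Remark 1.** For a controllable plant, $\hat B^T$ is injective, so $X$ is only a linear encoding of the new gain. For an uncontrollable plant, $\ker\hat B^T$ is spanned by one vector $\zeta$, and $X$ has one additional row of unknowns in that direction. Since $D_K^\sim\zeta=D_0^\sim\zeta$, this row enters (9) with coefficients independent of $K$. A fixed projection could remove it, as is done for the endpoint term in [6]. We keep it to preserve the polynomial structure.

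To solve (9), we use two published algorithms. A *relation* of a column $y$ of elements of an $\mathbb R[s]$-module is a polynomial row $z$ with $zy=0$. When the module is finite-dimensional over $\mathbb R$, the relations have a unique *Popov basis* for each integer shift $\gamma$. A monic basis $[m_{ij}]$ is this Popov basis if, in each row $i$, the quantity $\deg m_{ij}+\gamma_j$ is largest only at $j=i$. The *Hermite basis* is the monic upper triangular one, and it is the Popov basis for a steeply decreasing shift [14].

- **(F1)** [13, Thms. 1.1 and 1.2] Suppose that entry $(i,j)$ of a nonsingular $\kappa\times\kappa$ polynomial matrix has degree at most $\alpha_i+\alpha'_j$, with $\alpha,\alpha'\ge0$. Its determinant and Hermite form can be computed in $\tilde O\big(\kappa^\theta+\kappa^{\theta-1}(|\alpha|+|\alpha'|)\big)$ operations.

- **(F2)** [14, Thm. 1.2] Let $H$ be a $\kappa\times\kappa$ Hermite matrix with degrees $\delta$, and let $Y$ be $k\times\kappa$ with $\operatorname{cdeg}Y<\delta$. For any shift, the Popov basis of the relations among the rows of $Y$ modulo the rows of $H$ can be computed in $\tilde O(k^{\theta-1}|\delta|+\kappa^\theta|\delta|/k)$ operations.

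The next lemma combines them with Roth's block matrix [10], the randomized Smith form of [11], and polynomial evaluation through a canonical form as in [12].

**Lemma 2.** In the setting of Theorem 1, fix a stabilizing $K$. Given $D_K$, $\Theta_K$, and any $\Omega\in\mathbb R^{2\mu\times2\mu}$ outside a null set, the solution of (9) can be computed in $\tilde O(n\mu^{\theta-1})$ operations.

*Proof.* Drop the subscript $K$, put $\kappa=2\mu$, and define

$$M=\begin{bmatrix}D^\sim&\Theta\\0&D\end{bmatrix},\qquad \mathcal M=\mathbb R[s]^{1\times\kappa}/\mathbb R[s]^{1\times\kappa}M. \tag{13}$$

This module has real dimension $2n$. Let $e=\operatorname{col}(e',e'')$ list the classes of the unit rows, split into two halves.

*Step 1: $X$ is part of a relation basis.* Choose $f$ with $\deg f<2n$, $f\equiv1\pmod p$, and $f\equiv0\pmod{p^\sim}$. By (9) and (13), $De''=0$ and $D^\sim(e'+Xe'')=0$. Hence $pe''=0$ and $p^\sim(e'+Xe'')=0$, which give $fe'+Xe''=0$. Because $D^\sim$ is nonsingular, $D$ is a relation basis of $e''$. Thus

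$$\begin{bmatrix}I&X\\0&D\end{bmatrix} \tag{14}$$

is the Popov relation basis of $\operatorname{col}(fe',e'')$ for the shift $(0,-\nu)$.

*Step 2: a diagonal presentation.* Take $\Omega$ nonsingular and put $v=\Omega e$. Let $H=[h_{ij}]$ be the Hermite relation basis of $v$. Its degrees $\delta$ satisfy $|\delta|=2n$. Let $\mathcal M_j$ be generated by $v_j,\dots,v_\kappa$, with $\mathcal M_{\kappa+1}=0$. By triangularity, $h_{jj}$ generates the annihilator of $v_j$ in $\mathcal M/\mathcal M_{j+1}$.

Fix the rows of $\Omega$ below row $j$, and let $\chi$ be the minimal polynomial of this quotient. For each irreducible factor $\pi$ of $\chi$, the constant rows $c$ with $(\chi/\pi)ce=0$ in the quotient form a proper subspace, since $e$ generates $\mathcal M$. If row $j$ of $\Omega$ avoids these subspaces, then $h_{jj}=\chi$. So, for almost every $\Omega$,

$$h_{jj}\mathcal M\subseteq\mathcal M_{j+1}\quad\text{for all }j. \tag{15}$$

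In particular, $h_{jj}$ divides $h_{ii}$ for $i>j$.

We show by downward induction that $h_{jj}$ divides row $j$ of $H$. Suppose this holds for the rows $i>j$. The elements $w_i=\sum_{l\ge i}(h_{il}/h_{ii})v_l$, $i>j$, arise from $v_{j+1},\dots,v_\kappa$ by a unimodular substitution and have relation basis $\operatorname{diag}(h_{ii})$. Rewrite row $j$ by this substitution as

$$h_{jj}v_j+\sum_{i>j}g_iw_i=0.$$

Fix $i>j$ and multiply by $h_{ii}/h_{jj}$. By (15), $h_{ii}v_j$ is a combination of the $w_l$ with $l>i$. The $w_i$ component then shows that $h_{ii}$ divides $(h_{ii}/h_{jj})g_i$. Thus $h_{jj}$ divides every $g_i$, and hence row $j$.

It follows that $H=SU$, with $S=\operatorname{diag}(h_{jj})$ and $U$ unit upper triangular. The generators $w=Uv$ have relation basis $S$.

*Step 3: the computation.* By (F1), we obtain $p$ and the Hermite form of $M$, using $\alpha=(\nu,0)$ and $\alpha'=(0,\nu)$ for the latter. An extended gcd gives $f$.

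Modulo a Hermite matrix, unit row $j$ meets the degree condition of (F2) unless the $j$th diagonal entry is $1$. In that case it suffices to subtract row $j$ of the Hermite matrix. Multiplying the resulting rows by $\Omega$ or $\Omega^{-1}$ preserves the degree condition. It amounts to a $\kappa\times\kappa$ by $\kappa\times2n$ product of constant matrices. We now call (F2) three times.

1. Modulo the Hermite form of $M$, compute the Hermite relation basis $H$ of $v=\Omega e$. Entrywise division gives $S$ and $U$.

2. Modulo $H$, represent $e$ as $\Omega^{-1}v$. Represent $w_j$ by row $j$ of $U$ if $\delta_j>0$, and by zero otherwise. The Popov relation basis of $\operatorname{col}(e,w)$ for the shift $(0,-\delta)$ is $\left[\begin{smallmatrix}I&-Y\\0&S\end{smallmatrix}\right]$, where $e=Yw$ and $\operatorname{cdeg}Y<\delta$. This yields $Y=\operatorname{col}(Y',Y'')$.

3. Modulo $S$, the matrix $\operatorname{col}(fY'\bmod S,\ Y'')$ represents $\operatorname{col}(fe',e'')$. Compute its relation basis (14) and read off $X$.

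Each call has $k\in\{\kappa,2\kappa\}$ and total degree $2n$, so it costs $\tilde O(n\mu^{\theta-1})$. The entrywise divisions and modular products cost $\tilde O(\mu n)$ in total, provided $f$ is first reduced modulo each $h_{jj}$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold. After an $O(n^3)$ set-up, the update $\mathcal T(K)$ of any given stabilizing $K$ is computed in the basis of Lemma 1, with probability one, in

$$\tilde O(nm^{\theta-1})$$

exact real operations. The computation reads only $O(mn)$ stored numbers. For fixed $m$, it can be done deterministically in $\tilde O(n)$ operations. In the original coordinates, two further products of an $m\times n$ matrix by an $n\times n$ matrix suffice.

*Proof.* Store $\hat A$, $\hat B$, $R$, $R^{-1}\hat B^T$, $\Psi^\sim Q\Psi$, and a matrix $\Omega$ with independent Gaussian entries. These are $O(mn)$ numbers. Forming $\hat BK$ and $RK$ and evaluating (10) take $O(n/m)$ products of matrices of size $O(m)$.

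To form $(K\Psi)^\sim R(K\Psi)$, put $d=\lceil n/m\rceil$ and cut column $i$ of $K\Psi$ into $\lceil\nu_i/d\rceil$ pieces of degree less than $d$. There are at most $n/d+\mu\le2m+1$ pieces. One product of polynomial matrices of size $O(m)$ and degree less than $d$ gives all their pairwise $R$-weighted products, in $\tilde O(m^\theta d)$ operations. Shifting and adding these takes $O(m^2d)$ more. Lemma 2 and Theorem 1 now give $\mathcal T(K)$.

For fixed $m$, formula (12) can replace Lemma 2. It involves a bounded number of operations on polynomials of degree $O(n)$. In the original coordinates, multiply the input by $T^{-1}$ and the output by $T$. ∎

**Corollary 1.** Under Assumptions 1 and 2, with probability one, Algorithm 1 produces the Kleinman gains in the basis of Lemma 1. They are all stabilizing and converge to $K^*$. The first $k$ steps cost $O(n^3)+\tilde O(knm^{\theta-1})$ operations in total.

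*Proof.* The Kleinman sequence is countable and does not depend on $\Omega$. A single draw therefore avoids the null sets of all its members almost surely. The claims follow from Theorem 2 and [1]. ∎

**Algorithm 1: Fast Critic-Free Policy Iteration**

*Input:* a stabilizing gain $F$, data (6) with $\Lambda$ nonsingular, $x(0)$, and a tolerance $\varepsilon>0$.

1. Compute $T$, $\hat A$, $\hat B$, and $\Psi^\sim Q\Psi$. Draw $\Omega$. Set $K_0=FT^{-1}$ and $k=0$.
2. Form $D_{K_k}$ and $\Theta_{K_k}$ by (8).
3. Solve (9) by Lemma 2, and read $K_{k+1}$ from (10).
4. If $\|K_{k+1}-K_k\|\le\varepsilon$, return $K_{k+1}T$. Otherwise increase $k$ and go to step 2.

### A. Necessity of the Data Condition

The set-up identifies the plant, which the method of [6] does not do explicitly. We now show that this demands no additional information.

**Definition 2.** A trajectory *determines the update* if there is a nonempty open set $\mathcal K$ of stabilizing gains with the following property. For each $K\in\mathcal K$, all plants that generate the trajectory, satisfy Assumption 1, and are stabilized by $K$ have the same $\mathcal T(K)$.

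**Theorem 3.** Let Assumption 1 hold, with $n\ge2$ and $B\ne0$. A trajectory determines the update if and only if it satisfies Assumption 2.

*Proof.* Sufficiency follows from $[A\ \ B]=\Xi\Lambda^{-1}$. For necessity, suppose that the update is determined and that $a^Tx+b^Tu=0$ almost everywhere, with $(a,b)\ne0$. For every $\xi\in\mathbb R^n$, the plant $(A+\epsilon\xi a^T,\ B+\epsilon\xi b^T)$ generates the same trajectory. For fixed $K\in\mathcal K$ and small $\epsilon$, it satisfies Assumption 1 and is stabilized by $K$.

Let $\Pi=\Pi^T$ be the derivative of its value matrix at $\epsilon=0$. Put $\eta=P_K\xi$ and $c=a-K^Tb$. Since the update does not vary with $\epsilon$, differentiating (4) gives

$$\mathcal L_{A_K}(\Pi)+c\eta^T+\eta c^T=0,\qquad \Pi B=-\eta b^T. \tag{16}$$

Substituting the second equation into the first removes $K$:

$$\mathcal L_A(\Pi)+a\eta^T+\eta a^T=0,\qquad \Pi B=-\eta b^T. \tag{17}$$

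The vectors $\eta$ for which (17) has a symmetric solution form a subspace. The integral formula for $P_K$ gives $\ker P_K\subseteq\ker K$, so this subspace contains $\operatorname{im}K^T$ for every $K\in\mathcal K$. As $\mathcal K$ is open, (17) is solvable for every $\eta\in\mathbb R^n$. We derive a contradiction in two cases.

*Case $b\ne0$.* Put $\bar K=ba^T/\|b\|^2$, $\bar A=A-B\bar K$, and $y=-Bb/\|b\|^2$. Equations (17) are equivalent to (16) for any gain, and $a-\bar K^Tb=0$. Thus $\Pi\bar A$ is skew-symmetric. Also $\Pi y=\eta$.

It follows that $\eta^T\bar Ay=y^T\Pi\bar Ay=0$ for all $\eta$, so $\bar Ay=0$. Next, $\bar A^T\eta=\bar A^T\Pi y=-\Pi\bar Ay=0$ for all $\eta$, so $\bar A=0$. Finally, $B^T\eta=B^T\Pi y=-b\,\eta^Ty$ for all $\eta$, so $\operatorname{rank}B\le1$. Then $A-BF=B(\bar K-F)$ is singular, contrary to Assumption 1.

*Case $b=0$.* Here $a\ne0$. Take $0\ne y\in\operatorname{im}B$, and let $\mathcal V=\operatorname{span}\{A^jy:j\ge0\}$ have dimension $\ell$. Every solution of (17) has $\Pi y=0$.

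First take $\eta=a$. If $\Pi z=0$, multiplying the first equation of (17) by $z$ on both sides gives $a^Tz=0$. Multiplying it by $z$ on the right then gives $\Pi Az=0$. By induction, $a^T\mathcal V=0$. Consequently, for any $\eta$ and its solution $\Pi$,

$$\Pi Az=-A^T\Pi z-a\,\eta^Tz\qquad(z\in\mathcal V).$$

Now choose $\eta$ with $\eta^TA^jy=0$ for $j<\ell-1$ and $\eta^TA^{\ell-1}y=1$. The recursion gives $\Pi A^jy=0$ for $j<\ell$, so $\Pi\mathcal V=0$. It also gives $\Pi A^\ell y=-a\ne0$, although $A^\ell y\in\mathcal V$. ∎

**Corollary 2.** Under the hypotheses of Theorem 3, condition (5) implies Assumption 2. Any trajectory to which [6, Thm. 2] applies therefore determines $(A,B)$.

*Proof.* The linear system of [6] is the same for all plants that generate the trajectory. Under (5), its unique solution is the update of each such plant that satisfies Assumption 1 and is stabilized by $K$. Apply Theorem 3. ∎

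**Remark 2.** The converse implication is false; see Example 1. Both exclusions in Theorem 3 are needed. For $n=1$ and $B\ne0$, the update depends only on $A/B$, which a constant nonzero trajectory determines. For $B=0$, a zero state with independent inputs shows that every update is zero.

### B. Computational Complexity Analysis

The following table compares the costs per iteration with classical matrix multiplication.

| Method | Data condition | Operations per iteration |
|---|---|---|
| Joint regression [2] | rank $n(n+1)/2+mn$ | order $n^6$ |
| Projected regression [6] | (5) | order $m^3n^3$ |
| Matrix equation for the critic [3], [4] | rank $n+m$ | $O(n^3)$ |
| Algorithm 1 | Assumption 2 | $\tilde O(m^2n)$ |

We turn to lower bounds. From here on, $(A,B)$ is the plant in its original coordinates.

An *algorithm* may use the four arithmetic operations, sign tests, random real numbers, and arbitrary real constants. The constants may depend on the plant, so precomputation is unlimited. A *nonscalar operation* is a product of two nonconstant quantities or a division by one. An algorithm *computes* a map with $L$ operations of a given kind if, on each input, it returns the exact value after at most $L$ of them with probability at least $1/2$. Linear changes of coordinates use no nonscalar operations.

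**Definition 3.** An *LQR iteration* for $(A,B,R)$ is an analytic map $z^+=\Phi(Q,z)$, with $z$ of any finite dimension, defined near a point $(Q_0,z_0)$ such that:

1. $Q_0>0$ and $\Phi(Q_0,z_0)=z_0$;
2. $I-D_z\Phi(Q_0,z_0)$ is nonsingular;
3. for $Q$ near $Q_0$, a fixed affine function of the nearby fixed point $z(Q)$ equals $K^*(Q)$.

Condition 2 holds whenever $D_z\Phi$ has spectral radius less than one. Kleinman's iteration qualifies, since $D\mathcal T(K^*)=0$. So do constant-step policy gradient, value iteration, and actor–critic recursions with analytic updates, when their linearization at the optimum is stable. The weight $Q$ must be treated as an input here, since otherwise $K^*$ could be stored as a constant.

We recall some facts from [21]. The *rank* of a bilinear map is the least number of products of two linear forms whose span contains all its coordinates. The *border rank* $\underline{\mathrm R}$ is the least $\rho$ such that the map is a limit of complex bilinear maps of rank at most $\rho$. It is subadditive and does not increase under linear maps of the arguments or the value. The maps with $\underline{\mathrm R}\le\rho$ form a cone defined by polynomial equations.

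Let $\langle a,b,c\rangle$ denote the product of an $a\times b$ matrix by a $b\times c$ matrix. Its border rank is at least $bc$. Schönhage's asymptotic sum inequality [18] gives, for $t$ independent products,

$$\underline{\mathrm R}\big(\langle h,h,h\rangle^{\oplus t}\big)\ge t\,h^\omega. \tag{18}$$

The next lemma is a form of Strassen's argument [16].

**Lemma 3.** If an analytic map $\varphi$ on an open ball is computed with $L$ nonscalar operations, then $\underline{\mathrm R}(D^2\varphi)\le2L$ throughout the ball.

*Proof.* By Fubini's theorem, the random numbers can be fixed so that the algorithm succeeds on a set of inputs of positive measure. There are countably many finite execution paths, so one path succeeds on such a set. It is a branch-free program whose rational output coincides with $\varphi$, by analyticity.

For a product $g=g_1g_2$ and two derivations $\partial,\partial'$,

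$$\partial\partial'g=g_1\,\partial\partial'g_2+g_2\,\partial\partial'g_1+\partial g_1\,\partial'g_2+\partial g_2\,\partial'g_1. \tag{19}$$

Solving (19) for $\partial\partial'g_1$ gives the corresponding rule for a quotient. Let $\partial,\partial'$ range over the partial derivatives. Inputs and constants have zero Hessian, and each nonscalar operation introduces at most two new matrices of rank one. By induction, the Hessians of all outputs lie in the span of $2L$ such matrices over the field of rational functions. Hence $D^2\varphi$ has rank at most $2L$ almost everywhere. The claim follows by continuity. ∎

**Theorem 4.** Fix $n\ge3$, $1\le m\le n$, $R>0$, and $Q\ge0$. The following statements hold for almost every $(A,B)$.

(i) Computing $\mathcal T$ on any nonempty open set of stabilizing gains, in any linear coordinates, requires at least $nm^{\omega-1}/250$ nonscalar operations.

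(ii) Computing one step $\Phi$ of any LQR iteration requires at least $nm^{\omega-1}/250$ nonscalar operations.

(iii) In the original coordinates, computing $\mathcal T$ on any nonempty open set of stabilizing gains requires at least $\underline{\mathrm R}(\langle m,n,n\rangle)/250\ge n^2/250$ multiplications and divisions, counting those by constants.

*Proof.* We use the following principle three times. Suppose that a bilinear map depends rationally on $(A,B)$ and a further variable $Y$, and has border rank at least $\rho$ at one point. Then some polynomial vanishing on all maps of smaller border rank becomes a nonzero rational function of $(A,B,Y)$. So, for almost every $(A,B)$, the border rank is at least $\rho$ for almost every $Y$.

Put

$$g=\lfloor n/3\rfloor,\qquad h=\min(m,g),\qquad t=\lfloor(n/h-1)/2\rfloor\ge1.$$

Then $n\le5g$, $m\le5h$, and $(2t+1)h\le n\le5th$. Choose $\Gamma\in\mathbb R^{m\times h}$ with $\Gamma^TR\Gamma=I_h$.

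*Step 1: independent matrix products in a Lyapunov equation.* Split $\mathbb R^n$ into blocks $0,\dots,2t$ of size $h$ and a remainder. Let $A_0$ be diagonal, equal to $-(i+1)I_h$ on block $i$ and to $-I$ on the remainder. Let $C\in\mathbb R^{h\times n}$ equal $I_h$ on blocks $0,\dots,t$ and zero elsewhere. For $W,W'\in\mathbb R^{h\times n}$ with $WC^T=W'C^T=0$, define

$$\beta(W,W')=C\,\mathcal L_{A_0}^{-1}\big(W^TW'+W'^TW\big). \tag{20}$$

Take arbitrary $h\times h$ matrices $U_1,\dots,U_t$ and $V_1,\dots,V_t$. Give $W$ the blocks $W_0=-\sum_iU_i^T$ and $W_i=U_i^T$ for $1\le i\le t$. Give $W'$ the blocks $W'_{t+l}=V_l$ for $1\le l\le t$. Set all other blocks to zero. Both constraints then hold.

The operator $\mathcal L_{A_0}$ multiplies block $(i,j)$ by $-(i+j+2)$. Thus block $t+l$ of $\beta(W,W')$ is

$$\Big(\sum_{i=1}^tc_{li}U_i\Big)V_l,\qquad c_{li}=\frac1{t+l+2}-\frac1{i+t+l+2}=\frac{i}{(t+l+2)(i+t+l+2)}.$$

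The matrix $[c_{li}]$ is a Cauchy matrix with nonzero row and column scalings, so it is nonsingular. After the invertible substitution $U'_l=\sum_ic_{li}U_i$, these blocks are $t$ independent products $U'_lV_l$. By (18) and $\omega\le3$,

$$\underline{\mathrm R}(\beta)\ge th^\omega\ge\frac{nh^{\omega-1}}5\ge\frac{nm^{\omega-1}}{125}. \tag{21}$$

*Step 2: proof of (i).* The Hessian $D_K^2\mathcal T$ is rational in $(A,B,K)$. For $B=\epsilon C^T\Gamma^TR$ we have $\epsilon^{-1}\mathcal T(K)=\Gamma CP_K$. When $A$ is Hurwitz, $P_K$ is jointly analytic in $(\epsilon,A,K)$ near $\epsilon=0$. Hence

$$\epsilon^{-1}\mathcal T(K)\longrightarrow-\Gamma C\,\mathcal L_A^{-1}(Q+K^TRK)\qquad(\epsilon\to0), \tag{22}$$

together with all derivatives in $A$ and $K$.

At $A=A_0$, the Hessian of the limit in the directions $\Gamma W,\Gamma W'$ is $-\Gamma\beta(W,W')$, and $\Gamma$ is injective. Border rank is lower semicontinuous and invariant under nonzero scaling. So $\underline{\mathrm R}(D_K^2\mathcal T)\ge\underline{\mathrm R}(\beta)$ at $A=A_0$, $K=0$, and small $\epsilon\ne0$. By the principle above, this holds for almost every plant at almost every $K$. Lemma 3 and (21) give (i).

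*Step 3: proof of (ii).* Suppose that $\Phi$ is computed with $L$ nonscalar operations. The fixed point $z(Q)$ is analytic by the implicit function theorem. Differentiating $z(Q)=\Phi(Q,z(Q))$ twice gives

$$D^2z[S,S']=(I-D_z\Phi)^{-1}D^2\Phi\big[(S,Dz[S]),\,(S',Dz[S'])\big].$$

Thus $D^2K^*$ is obtained from $D^2\Phi$ by linear maps of the arguments and the value. By Lemma 3, $\underline{\mathrm R}(D^2K^*)\le2L$ near $Q_0$.

Put $G=BR^{-1}B^T$ and $Q(P)=PGP-\mathcal L_A(P)$. For symmetric $P$ near the stabilizing solution associated with $Q_0$, equation (3) gives $K^*(Q(P))=R^{-1}B^TP$. Write $\mathcal L=\mathcal L_{A-GP}$. Then $DQ=-\mathcal L$, and so $DK^*=-R^{-1}B^T\mathcal L^{-1}$. A second differentiation yields

$$D^2K^*[\mathcal L\Pi,\mathcal L\Pi']=R^{-1}B^T\mathcal L^{-1}\big(\Pi G\Pi'+\Pi'G\Pi\big). \tag{23}$$

The right side is a bilinear map of symmetric $\Pi,\Pi'$ that is rational in $(A,B,P)$. For the given plant, it has border rank at most $2L$ on an open set of $P$.

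At $A=A_0$, $B=C^T\Gamma^TR$, and $P=0$, we have $G=C^TC$. Let $C^\dagger$ be a right inverse of $C$. If $WC^T=0$, the symmetric matrix $\Pi=C^\dagger W+(C^\dagger W)^T$ satisfies $C\Pi=W$. With this linear substitution in both arguments, the right side of (23) becomes $\Gamma\beta(W,W')$. For almost every plant, its border rank is therefore at least $\underline{\mathrm R}(\beta)$ at almost every $P$. Hence $2L\ge\underline{\mathrm R}(\beta)$, and (21) gives (ii).

*Step 4: proof of (iii).* Let $\mathbb F$ be the countable field generated by the entries of $B$, $Q$, and $R$. For almost every plant, the entries $a_{ij}$ of $A$ are algebraically independent over $\mathbb F$. Complete them to a transcendence basis of $\mathbb R$ over $\mathbb F$. Derivations extend to algebraic extensions in characteristic zero, so each $\partial/\partial a_{ij}$ extends to a derivation $\partial_{ij}$ of $\mathbb R$ that vanishes on $\mathbb F$. Extend it further to $\mathbb R(K)$ by letting it annihilate the entries of $K$.

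Suppose that $\mathcal T$ is computed with $L$ multiplications and divisions in total. As in Lemma 3, pass to a branch-free program. Apply (19) with $\partial$ ranging over the $\partial_{ij}$ and $\partial'$ over the partial derivatives in $K$. The mixed derivatives of inputs and constants vanish, and additions create no new terms. Each multiplication or division contributes at most two matrices of rank one. Since $\mathcal T$ has entries in $\mathbb F(A,K)$, its mixed derivatives are those of the ordinary bilinear map $D_AD_K\mathcal T$. This map therefore has rank at most $2L$ at almost every $K$.

It remains to find one point where its border rank is large. Split $\mathbb R^n$ into blocks of sizes $h,g,g$ and a remainder. Use (22), which holds for any $C$, with $C=[I_h\ 0\ 0\ 0]$, $A=-I/2$, and $K=\Gamma C$. The mixed derivative of the limit, in the directions $\Delta$ for $A$ and $\Gamma W$ for $K$, is

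$$\Gamma C(\Delta^TS+S\Delta),\qquad S=C^TW+W^TC.$$

Take $W=[0\ U\ 0\ 0]$. Let $\Delta$ have the single nonzero block $V$, in the second block row and third block column. Then $C\Delta^T=0$ and $CS=W$, so the derivative equals $\Gamma[0\ 0\ UV\ 0]$. This contains $\langle h,g,g\rangle$.

Arguing as in Step 2, we get $2L\ge\underline{\mathrm R}(\langle h,g,g\rangle)$ for almost every plant. Since $m\le5h$ and $n\le5g$, block multiplication gives $\underline{\mathrm R}(\langle m,n,n\rangle)\le125\,\underline{\mathrm R}(\langle h,g,g\rangle)$. This proves (iii). ∎

**Remark 3.** The upper bound of Theorem 2 exceeds the lower bounds (i) and (ii) by at most $m^{\theta-\omega}$ times a power of $\log n$, and $\theta$ may be taken arbitrarily close to $\omega$. For almost every plant, accepting slower convergence within Definition 3 thus cannot make an iteration substantially cheaper than an exact Kleinman step. For fixed $m$ and almost every plant, the cost of the update is $n$ up to logarithmic factors in the basis of Lemma 1, and exactly of order $n^2$ in the original coordinates. The change of basis is therefore necessary for a subquadratic update.

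## IV. Illustrative Examples

Both examples are exact and can be checked by hand.

*Example 1: Comparison of the Data Conditions.* Let $A=-\operatorname{diag}(1,\dots,n)$, let $B\ne0$ be arbitrary, and take $F=0$ and $u_i(t)=e^{-(n+i)t}$. Then $x_k(t)$ equals $c_ke^{-kt}$ plus a linear combination of the inputs, and $c_k\ne0$ for all but one value of $x_k(0)$. When every $c_k$ is nonzero, Assumption 2 holds on any interval, so Algorithm 1 applies.

Every product $u_ix_k$ lies in the span of the functions $e^{-jt}$ with $n+2\le j\le2n+2m$. The columns of $\mathcal Z$ are the images of these products under one linear map, so

$$\operatorname{rank}\mathcal Z\le n+2m-1.$$

This is less than $mn$ whenever $(m-1)(n-2)>1$. For those dimensions, (5) fails regardless of the number and position of the sampling intervals.

*Example 2: The Policy Equation.* Take the double integrator with $Q=I_2$ and $R=1$. It is already in the form (7), with $\Psi=\operatorname{col}(1,s)$. For $K=[1\ \ k]$ with $k>0$,

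$$D_K=s^2+ks+1,\qquad \Theta_K=2-(1+k^2)s^2.$$

With $X=X_0+X_1s$, equation (9) reads

$$2X_0(s^2+1)-2kX_1s^2=2-(1+k^2)s^2.$$

Hence $\mathcal T(K)=[\,1\ \ (k^2+3)/(2k)\,]$. From $k=1$, the second entries are $2,\ 7/4,\ 97/56,\dots$, and the gains converge to $K^*=[1\ \ \sqrt3]$.

## V. Conclusion

For $n\ge2$ and $B\ne0$, linear independence of the state and input signals is exactly what a noise-free trajectory needs in order to determine the Kleinman update. Under this condition and after a cubic set-up, a critic-free update takes $\tilde O(nm^{\theta-1})$ operations in a suitable basis. For $n\ge3$ and almost every plant, neither that update nor a step of any other LQR iteration in the sense of Definition 3 can use fewer than $nm^{\omega-1}/250$ operations. These bounds concern exact arithmetic. Controller forms can be badly conditioned, and we make no claim about floating-point stability or noisy data.
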